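# The Sample Complexity of Convex Risk Measures Under Adaptive Importance Sampling

Claude

*Autonomous unpublished manuscript*

Importance sampling is the main tool for simulating downside risk, but its guarantees are usually tied to one risk measure and one family of models. We determine what it can achieve for an unknown loss distribution on $[0,1]$. An algorithm may draw from any reweighting of that distribution and is not told the normalizing constants. For $\lambda\le 1/2$, consider all law-invariant convex risk measures that are built from Expected Shortfalls at tail levels of at least $\lambda$. We show that $(4(1-\lambda)^2+o(1))\varepsilon^{-2}$ draws estimate all of them simultaneously with root mean square error $\varepsilon$, provided that $\log\log(1/\lambda)=o(\varepsilon^{-1}\log(1/\varepsilon))$. The same number is necessary for Expected Shortfall at level $\lambda$ alone. Without the proviso, the optimal number has order $\varepsilon^{-2}+\log\log(e/\lambda)/(\varepsilon\log(1/\varepsilon))$. For Utility-Based Shortfall Risk, a Robbins-Monro algorithm has mean square error at most $4/n$, whatever the convex loss function and threshold. All bounds count draws, not the time needed to generate them.

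*Subject classifications:* convex risk measures; importance sampling; stochastic root finding; minimax estimation; rare events.

## 1. Introduction

Capital requirements depend on events that an ordinary simulation seldom produces. In the worst case, crude Monte Carlo needs a number of scenarios of order $1/(\lambda\varepsilon^2)$ to estimate Expected Shortfall (ES) at tail level $\lambda$ with accuracy $\varepsilon$. For general law-invariant convex risk measures, even the rate $n^{-1/2}$ can fail; see Bartl and Tangpi (2023).

Dunkel and Weber (2010) addressed this difficulty for Utility-Based Shortfall Risk (SR). They combined stochastic root finding with a measure change that follows the current iterate, and proved asymptotic normality. Their framework admits general reweightings of the loss distribution, while the choice of a good one is left to the analysis of each model. This raises three questions. How much can the best choice achieve, once the cost of finding it is counted? Does the gain extend to convex risk measures that are not roots of an expectation? Must the simulation be repeated for each risk measure?

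We answer these questions in a minimax sense, for losses in $[0,1]$ and algorithms that can draw from any reweighting. After a pilot run, a single measure change serves all law-invariant convex risk measures down to a tail level $\lambda\le1/2$. Unless $\lambda$ is doubly exponentially small in $1/\varepsilon$, estimating all of them costs asymptotically the same as estimating $\mathrm{ES}_\lambda$ alone, including the constant. We also locate the level at which the rate $\varepsilon^{-2}$ breaks down. The table compares worst-case costs for small $\varepsilon$, with $\Lambda=\log\log(e/\lambda)$.

| Sampling method | Number of draws |
|---|---|
| Crude Monte Carlo | at least $c/(\lambda\varepsilon^2)$ |
| Adaptive exponential twisting of the loss | at least $c/\sqrt\lambda$ |
| Adaptive conditioning on exceedances (splitting) | at least $c\log^2(1/\lambda)/\varepsilon^2$ |
| Adaptive reweighting | of exact order $\varepsilon^{-2}+\Lambda/(\varepsilon\log(1/\varepsilon))$ |

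No such result holds for Value-at-Risk (VaR), whose worst-case error does not tend to zero.

The proof has three parts. First, the largest error over all risk measures is dominated by a Euclidean norm, at no loss in the worst case. The norm comes from the greatest convex minorant of the *squared* survival function. Second, the pilot run solves many root-finding problems jointly, which saves a logarithmic factor over solving them in turn. Third, a counting argument produces one coherent risk measure for which the cost of the pilot run cannot be avoided.

Earlier guarantees for importance sampling of risk measures are, to our knowledge, of a different kind. Bardou et al. (2009), Egloff and Leippold (2010), and He et al. (2024) adapt the sampler within a parametric family and obtain asymptotic results for a fixed target. Hult and Svensson (2009) and Deo and Murthy (2021) treat VaR and ES in rare-event limits under tail assumptions. Guyader et al. (2011) give a distribution-free analysis of splitting that assumes exact conditional draws. Its cost grows like $\log^2(1/\lambda)$.

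We use several known ideas. The best weight for one self-normalized expectation is the absolute deviation of the integrand (Geweke 1989). Beh and Morio (2026) study optimal weights for several expectations. Learning weights from the simulation itself is the principle of flat-histogram methods (Wang and Landau 2001), and defensive mixtures are due to Hesterberg (1995). Our sampling model is a weighted form of the conditional sampling model of Chakraborty et al. (2016) and Canonne et al. (2015). There, too, searching over exponents gives doubly logarithmic costs (Falahatgar et al. 2015).

Section 2 introduces the setting and states the main theorem. The algorithms are constructed in §3, and the lower bounds are proved in §4. Section 5 treats heavy tails and credit portfolios, and §6 concludes.

## 2. Convex Risk Measures and the Sampling Model

Losses are counted as positive. The letters $c$ and $C$ denote positive constants, which are absolute unless a subscript indicates otherwise.

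### 2.1. Law-Invariant Convex Risk Measures

For an integrable loss $L\ge0$ with law $P$, write
$$S(q)=P[L>q],\qquad \varphi_x(q)=(x-q)^+,\qquad \pi(q)=E[\varphi_L(q)].$$
Expected Shortfall at level $\alpha\in(0,1]$ is the average of the upper $\alpha$-fraction of the quantiles of $L$. We use the standard formulas
$$\mathrm{ES}_\alpha(P)=\int_0^\infty\min\{S(y)/\alpha,\,1\}\,dy=\min_{q\ge0}\{q+\pi(q)/\alpha\}.\tag{1}$$
The minimum is attained at the smallest $q\ge0$ with $S(q)\le\alpha$; see Rockafellar and Uryasev (2002).

A convex risk measure is an increasing convex functional with $\rho(L+m)=\rho(L)+m$ for constants $m$. On the bounded random variables of a standard atomless probability space, every law-invariant convex risk measure has the form
$$\rho(P)=\sup_\mu\Big\{\int \mathrm{ES}_\alpha(P)\,\mu(d\alpha)-\beta(\mu)\Big\},\tag{2}$$
where $\mu$ ranges over the probability measures on $(0,1]$ and $\beta$ takes values in $(-\infty,\infty]$. See Kusuoka (2001), Föllmer and Schied (2004, §4.5), and Jouini et al. (2006).

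**Definition 2.1.** Let $\mathcal R_\lambda$ be the class of risk measures that have a representation (2) in which every $\mu$ is supported on $[\lambda,1]$. Formula (2) extends them to integrable losses. Set
$$d_\lambda(P,P')=\sup_{\lambda\le\alpha\le1}|\mathrm{ES}_\alpha(P)-\mathrm{ES}_\alpha(P')|.$$

Because $\mathrm{ES}_\alpha\in\mathcal R_\lambda$ for $\alpha\ge\lambda$, formula (2) gives
$$\sup_{\rho\in\mathcal R_\lambda}|\rho(P)-\rho(P')|=d_\lambda(P,P').\tag{3}$$

**Remark 2.2.** The distance $d_\lambda$ also controls law-invariant convex risk measures outside $\mathcal R_\lambda$. Let $\omega_\rho(\lambda)$ be the largest change in $\rho$ caused by altering a $[0,1]$-valued loss, within $[0,1]$, on an event of probability $\lambda$. Then, for laws on $[0,1]$,
$$|\rho(P)-\rho(P')|\le d_\lambda(P,P')+\omega_\rho(\lambda).$$
To see this, let $P^\lambda$ arise from $P$ by replacing the upper $\lambda$-fraction of the quantiles by their average. For all $\alpha$ we have
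$$\mathrm{ES}_\alpha(P^\lambda)=\mathrm{ES}_{\alpha\vee\lambda}(P)\le \mathrm{ES}_\alpha(P')+d_\lambda(P,P').$$
Hence $\rho(P)-\omega_\rho(\lambda)\le\rho(P^\lambda)\le\rho(P')+d_\lambda(P,P')$. Now exchange $P$ and $P'$.

### 2.2. Adaptive Importance Sampling

**Definition 2.3.** In one *draw*, an algorithm names a $P$-integrable weight $h\ge0$ and receives a fresh sample from
$$h(x)\,P(dx)\,/\,E[h(L)].$$
If $E[h(L)]=0$, it learns only this fact. Weights may depend on earlier draws and on auxiliary randomness. The algorithm has no other access to $P$.

Let $N(\varepsilon,\lambda)$ be the least $n$ for which some algorithm with at most $n$ draws returns a law $\hat P$ with
$$E\Big[\sup_{\rho\in\mathcal R_\lambda}|\rho(\hat P)-\rho(P)|^2\Big]\le\varepsilon^2\quad\text{for every law $P$ on }[0,1].$$
Let $N_\rho(\varepsilon)$ be the corresponding number for estimating the single value $\rho(P)$.

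These are measure changes of the type in Dunkel and Weber (2010, §3.1.2), except that the normalizing constant is withheld, as it is for a Metropolis sampler. If it were disclosed, any expectation could be read off without simulation.

### 2.3. The Main Result

**Theorem 2.4.** *Let $\lambda\in(0,1/2]$ and $\Lambda=\log\log(e/\lambda)$. For every $\eta>0$ there are $C_\eta$ and $\varepsilon_\eta>0$, independent of $\lambda$, such that (a) and (b) hold for $\varepsilon\le\varepsilon_\eta$.*

*(a)* $\displaystyle N(\varepsilon,\lambda)\le\frac{4(1-\lambda)^2+\eta}{\varepsilon^2}+\frac{C_\eta\Lambda}{\varepsilon\log(1/\varepsilon)}.$

*(b)* $\displaystyle N(\varepsilon,\lambda)\ge N_{\mathrm{ES}_\lambda}(\varepsilon)\ge\frac{4(1-\lambda)^2-\eta}{\varepsilon^2}.$

*(c) For every $\varepsilon$ below an absolute constant, there is a coherent $\rho\in\mathcal R_\lambda$, depending on $\varepsilon$ and $\lambda$, such that*
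$$N(\varepsilon,\lambda)\ge N_\rho(\varepsilon)\ge c\Big(\frac1{\varepsilon^2}+\frac{\Lambda}{\varepsilon\log(1/\varepsilon)}\Big).$$

Thus, as $\varepsilon\to0$, the product $\varepsilon^2N(\varepsilon,\lambda)$ stays bounded if and only if $\Lambda=O(\varepsilon^{-1}\log(1/\varepsilon))$. If $\Lambda=o(\varepsilon^{-1}\log(1/\varepsilon))$, then
$$N(\varepsilon,\lambda)\sim N_{\mathrm{ES}_\lambda}(\varepsilon)\sim4(1-\lambda)^2\varepsilon^{-2}.$$

## 3. Estimation Algorithms

We begin with SR, which needs no pilot run. Sections 3.2–3.4 then prove Theorem 2.4(a).

### 3.1. The Robbins-Monro Algorithm

Let $l:\mathbb R\to\mathbb R$ be convex and increasing, and let $z$ be an interior point of its range. SR is the root of $s\mapsto E[l(L-s)]-z$. There is a unique $x_0$ with $l(x_0)=z$, and $\ell(x)=l(x+x_0)-z$ has the sign of $x$. If $L\in[0,1]$, then $s^*=\mathrm{SR}+x_0$ is the root of $E[\ell(L-s)]$ and lies in $[0,1]$.

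Start at any $s_1\in[0,1]$. Draw $X_n$ with the weight $|\ell(x-s_n)|$ and set
$$s_{n+1}=\Pi\Big[s_n+\frac2{n+1}\operatorname{sign}(X_n-s_n)\Big],$$
where $\Pi$ is the projection onto $[0,1]$. If the weight has mean zero, then $s_n=s^*$ and we do not move. This weight turns the root into a median, as in Jones (1994).

**Theorem 3.1.** *For all $l$ and $z$ as above, every law on $[0,1]$, and every $n\ge1$, we have $E[(s_n-s^*)^2]\le4/n$.*

**Proof.** Put $g_\pm(s)=E[\ell(L-s)^\pm]$. The function $g_-$ is increasing, and $g_+(s^*)=g_-(s^*)$. The function $g_+$ is convex with $g_+(1)=0$, so
$$g_+(s+u)\le(1-u)g_+(s)\qquad\text{for }0\le s\le s+u\le1.$$
Let $u=|s-s^*|$. It follows that $g_-(s)\le(1-u)g_+(s)$ if $s<s^*$, and $g_+(s)\le(1-u)g_-(s)$ if $s>s^*$.

The expected sign at $s$ is $(g_+-g_-)/(g_++g_-)$. It therefore points toward $s^*$ and has modulus at least $u/2$. Because $\Pi$ is nonexpansive, $e_n=E[(s_n-s^*)^2]$ satisfies
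$$e_{n+1}\le\Big(1-\frac2{n+1}\Big)e_n+\frac4{(n+1)^2}.$$
Induction gives $e_n\le4/n$. □

### 3.2. One Measure Change for All Risk Measures

Fix $K\ge2$ and the grid $x_j=j/K$, $0\le j\le K$. Let $\mathcal H$ be the space of continuous functions on $[0,1]$ that are linear between grid points and vanish at $1$. For a law on the grid, both $\varphi_L$ and $\pi$ belong to $\mathcal H$.

**Proposition 3.2.** *Let $\lambda\in(0,1/2]$, and let $P$ be a law on the grid that charges every grid point. There is a Euclidean norm on $\mathcal H$ such that*
$$|f(q)|\le\|f\|\max\{S(q),\lambda\}\qquad(f\in\mathcal H,\ q\in[0,1]),\tag{4}$$
$$E\|\varphi_L-\pi\|\le2(1-\lambda).\tag{5}$$

**Proof.** Put $\sigma_j=\max\{S(x_j),\lambda\}$ for $j<K$, and $\sigma_K=0$. Let $M$ be the greatest convex minorant of the points $(x_j,\sigma_j^2)$. Then $M(1)=0$ and $M(q)\ge\lambda^2(1-q)$. Hence $m=-M'$ is a positive, nonincreasing step function. Define
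$$\|f\|^2=\int_0^1\frac{f'(y)^2}{m(y)}\,dy.$$
For $q\in[x_j,x_{j+1})$, the Cauchy-Schwarz inequality gives $f(q)^2\le\|f\|^2M(q)\le\|f\|^2\sigma_j^2$. This proves (4).

Since $1/m$ is nondecreasing, we can write
$$\frac1m=\sum_{k\in J}c_k\mathbf 1_{[x_k,1)},\qquad c_k>0,$$
where $J$ consists of $0$ and the indices of the kinks of $M$. The minorant touches the data at these indices, so $M(x_k)=\sigma_k^2$ for $k\in J$. Consequently,
$$\sum_{k\in J}c_k\sigma_k^2=\int_0^1\frac1m\,m\,dy=1,\tag{6}$$
and $\nu_k(dy)=\sigma_k^{-2}m(y)\mathbf 1_{[x_k,1)}(y)\,dy$ is a probability measure.

The derivative of $\pi-\varphi_x$ at $y$ is $\mathbf 1_{\{x>y\}}-S(y)$. Thus $\|\varphi_x-\pi\|$ is the norm of $(\mathbf 1_{\{x>y\}}-S(y))/m(y)$ in $L^2(m\,dy)$. The triangle inequality in that space yields
$$\|\varphi_x-\pi\|\le\sum_{k\in J}c_k\sigma_kD_k(x),\qquad D_k(x)^2=\int\big(\mathbf 1_{\{x>y\}}-S(y)\big)^2\,\nu_k(dy).$$
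By (6), it suffices to show that $E[D_k(L)]\le2(1-\lambda)\sigma_k$.

Fix $k$ and set $s=S(x_k)$, $v=1-s$, and $F=S/s$. Let $a=(\int F^2d\nu_k)^{1/2}\in[0,1]$. On $\{L\le x_k\}$ we have $D_k(L)=sa$. Moreover, since $\int F\,d\nu_k\le a$,
$$E[D_k(L)^2\mid L>x_k]=\int F\,d\nu_k-(1-v^2)a^2\le a(1-a)+v^2a^2.$$
Therefore
$$E[D_k(L)]\le s\Big(va+\sqrt{a(1-a)+v^2a^2}\Big).$$
If $v\ge1/2$, then $a(1-a)\le4v^2(1-a)$. The square root is then at most $v(2-a)$, and the bracket is at most $2v$. The bracket increases with $v$, so in all cases
$$E[D_k(L)]\le2s\max\{1-s,\,1/2\}.$$
For $s\ge\lambda$, the right side is at most $2(1-\lambda)s$. For $s<\lambda$, it equals $2s(1-s)\le2\lambda(1-\lambda)$. Both bounds equal $2(1-\lambda)\sigma_k$. □

The proposition suggests the weight $\|\varphi_x-\pi\|$. It depends on $P$, so a rough estimate of $P$ is needed first.

### 3.3. Joint Stochastic Root Finding

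**Proposition 3.3.** *Let $t\ge e$ and $\gamma,\delta\in(0,1/2]$. Suppose that $P$ has masses $p_j\ge e^{-t}$ at the grid points $x_0,\dots,x_K$ and no mass elsewhere. With at most*
$$\frac{22K\log t}{\log K}+C_\gamma K\log^2\Big(\frac{K\log t}\delta\Big)$$
*draws, one can find a positive probability vector $\tilde p$ such that, with probability at least $1-\delta$, we have $|p_j/\tilde p_j-1|\le\gamma$ for all $j$.*

**Proof.** Let $\tau_j=-\log p_j\in[0,t]$. Given an index set $A$ and numbers $w_j$, $j\in A$, draw with the weight $1+\sum_{j\in A}e^{w_j}\mathbf 1_{\{x_j\}}$. If the result is $x_j$ with $j\in A$, report $j$ with probability $e^{w_j}/(1+e^{w_j})$. In all other cases report $\emptyset$. The reports $\emptyset$ and $j\in A$ then have probabilities proportional to
$$1\qquad\text{and}\qquad e^{w_j-\tau_j}.\tag{7}$$

Put $n_1=22K\log t/\log K$ and $R=\log(2(K+2)n_1/\delta)$. Call a report *misleading* if it is an index $j$ with $\tau_j>w_j+R$, or if it is $\emptyset$ although $\tau_i<w_i-R$ for some $i\in A$. By (7), this happens with conditional probability at most $(K+2)e^{-R}=\delta/(2n_1)$.

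*Joint stage.* Maintain intervals $[a_j,a_j+b_j]$, initially $[0,t]$. Let $A$ be the set of indices with $b_j>4R\sqrt{K+1}$, and stop when $A$ is empty. Otherwise put $k=|A|$, $u=1/(4\sqrt k)$, and $w_j=a_j+2ub_j$, and obtain one report.

- If the report is $j$, replace interval $j$ by $[a_j,a_j+3ub_j]$.
- If the report is $\emptyset$, replace interval $i$ by $[a_i+ub_i,a_i+b_i]$ for every $i\in A$.

We have $ub_j\ge R$ on $A$. Hence every interval contains its $\tau_j$ as long as no report is misleading, and all lengths stay at least $1$.

Whatever the report, $\sum_j\log b_j$ decreases by at least
$$\min\{\log(4\sqrt k/3),\ \sqrt k/4\}\ge\tfrac14\log(k+1).$$
There are therefore at most $8(K+1)\log t/\log K$ steps with $k>\sqrt K$. The set $A$ only shrinks, so the remaining steps concern at most $\sqrt K$ indices and number at most $6\sqrt K\log t$. The total is at most $n_1$. With probability at least $1-\delta/2$, no report is misleading.

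*Separate stage.* For each $j$, take $A=\{j\}$ and bisect interval $j$ until its length is at most $\gamma/8$. This takes at most $C_\gamma R$ halvings, because $R\ge\log K$. Each halving is decided by a majority of reports, with $w_j$ at the midpoint.

If $|\tau_j-w_j|\ge\gamma/8$, then by (7) a single report indicates the correct side with probability at least $1/2+c\gamma$. By Hoeffding's inequality, $C_\gamma R$ reports per halving make all these decisions correct with probability at least $1-\delta/2$. If $|\tau_j-w_j|<\gamma/8$, both halves lie within $\gamma/8$ of $\tau_j$. So the distance from $\tau_j$ to its interval never exceeds $\gamma/8$.

The final midpoints satisfy $|\tilde\tau_j-\tau_j|\le\gamma/4$. Take $\tilde p_j$ proportional to $e^{-\tilde\tau_j}$. Then $p_j/\tilde p_j\in[e^{-\gamma/2},e^{\gamma/2}]$. This stage uses at most $C_\gamma KR^2$ draws. □

### 3.4. The Simultaneous Estimator

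#### 3.4.1. The Algorithm.

Fix $\gamma\in(0,1/10]$ and set
$$K=\Big\lceil\frac1{\gamma\varepsilon}\Big\rceil,\qquad\delta=\frac{\gamma^2\varepsilon^2}2,\qquad V=\frac{(1+\gamma)^2}{(1-\gamma)^3}\big(2(1-\lambda)+3\gamma\big),\qquad n=\Big\lceil\frac{V^2}{(1-3\gamma)^2\varepsilon^2}\Big\rceil.$$

We first pass to the grid. Let $Y=\lceil KL\rceil/K$ with probability $1-\lambda/K$, and let $Y$ be uniform on the grid otherwise. Denote its law by $P'$. By (1), the rounding and the mixing each change $\mathrm{ES}_\alpha$ by at most $1/K$ for $\alpha\ge\lambda$. Hence
$$d_\lambda(P,P')\le2/K\le2\gamma\varepsilon.\tag{8}$$

A draw from $P'$ with a weight $h>0$ costs one draw from $P$. Indeed, draw $L$ with the weight $x\mapsto E[h(Y)\mid L=x]$, and then sample $Y$ from its known conditional law reweighted by $h$.

The algorithm has three steps.

(1) Apply Proposition 3.3 to $P'$ with $t=\log(eK(K+1)/\lambda)$. Let $\tilde S$ and $\tilde\pi$ belong to the resulting vector $\tilde p$, and let $\|\cdot\|$ be the norm that Proposition 3.2 assigns to $\tilde p$.

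(2) Draw $Y_1,\dots,Y_n$ from $P'$ with the weight
$$h(x_j)=\|\varphi_{x_j}-\tilde\pi\|+2\gamma+\frac\gamma{(K+1)\tilde p_j}.$$

(3) Return the law $\hat P$ that gives $Y_i$ a mass proportional to $1/h(Y_i)$.

#### 3.4.2. Error and Cost.

**Proof of Theorem 2.4(a).** In this proof, $p$, $S$, and $\pi$ belong to $P'$. Condition on a pilot run that satisfies the conclusion of Proposition 3.3. By (5), applied to $\tilde p$,
$$Z:=\sum_jp_jh(x_j)\le(1+\gamma)\big(2(1-\lambda)+3\gamma\big)<3,$$
$$\|\pi-\tilde\pi\|=\Big\|\sum_j(p_j-\tilde p_j)(\varphi_{x_j}-\tilde\pi)\Big\|\le2\gamma.$$
In particular, $\|\varphi_x-\pi\|\le h(x)$ on the grid. The vectors
$$\xi_i=Z\,\frac{\varphi_{Y_i}-\pi}{h(Y_i)}$$
are independent and centered, and $\|\xi_i\|\le Z$. Since the norm is Euclidean, their average satisfies
$$E\|\bar\xi\|^2\le Z^2/n.\tag{9}$$

The sampling probabilities $Q_j=p_jh(x_j)/Z$ are at least $\gamma/(4(K+1))$. Let $\hat Q_j$ be the observed frequencies, and let $G$ be the event that $|\hat Q_j/Q_j-1|\le\gamma$ for all $j$. Chernoff's bound gives
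$$\Pr[G^c]\le2(K+1)\exp\Big(-\frac{n\gamma^3}{12(K+1)}\Big).$$
Since $n\ge\varepsilon^{-2}$, this is at most $\delta$ once $\varepsilon$ is small in terms of $\gamma$.

Put $W=\sum_jp_j\hat Q_j/Q_j$. By the definition of $\hat P$,
$$\hat p_j=\frac{p_j\hat Q_j}{Q_jW},\qquad\hat\pi-\pi=\frac{\bar\xi}W.$$
On $G$ we have $|W-1|\le\gamma$. Hence both $S$ and $\hat S$ are at least $\theta\tilde S$, where $\theta=(1-\gamma)^2/(1+\gamma)$.

Let $\alpha\ge\lambda$, and let $q$ be the minimizer in (1) for $P'$ with $S(q)\le\alpha$. Then $\alpha\ge\theta\max\{\tilde S(q),\lambda\}$. By (1) and (4),
$$\mathrm{ES}_\alpha(\hat P)-\mathrm{ES}_\alpha(P')\le\frac{\hat\pi(q)-\pi(q)}\alpha\le\frac{\|\hat\pi-\pi\|}\theta.$$
The minimizer for $\hat P$ bounds the opposite difference in the same way. Thus, on $G$,
$$d_\lambda(\hat P,P')\le\frac{1+\gamma}{(1-\gamma)^3}\,\|\bar\xi\|.\tag{10}$$

The pilot run or $G$ fails with probability at most $2\delta$, and always $d_\lambda\le1$. Combining (8)–(10), we obtain
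$$\big(E[d_\lambda(\hat P,P)^2]\big)^{1/2}\le2\gamma\varepsilon+\frac V{\sqrt n}+\sqrt{2\delta}\le\varepsilon.$$
By (3), this is the required accuracy.

It remains to count draws. We have $\log t\le\Lambda+\log(1+\log(K(K+1)))$. Considering the cases $\Lambda\le K$ and $\Lambda>K$ shows that $\log^2(1+\Lambda)\le C(\log^2K+\Lambda/\log K)$. The pilot run therefore uses at most
$$C_\gamma\Big(\frac{K\Lambda}{\log K}+K\log^2K\Big)$$
draws. For fixed $\gamma$, the second term is $o(\varepsilon^{-2})$. Finally, $n\le(4(1-\lambda)^2+C\gamma)\varepsilon^{-2}+1$. Choosing $\gamma$ small in terms of $\eta$ completes the proof. □

#### 3.4.3. Confidence Intervals.

Independent centered vectors in a Hilbert space with $\|\xi_i\|\le Z$ satisfy $\Pr[\|\bar\xi\|\ge r]\le2\exp(-nr^2/(2Z^2))$; see Pinelis (1994, Theorem 3.5). Let $\varepsilon$ be small as in the preceding proof, and let $\kappa\in(0,1)$. By (8) and (10), the intervals
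$$\rho(\hat P)\pm\Big(\frac2K+V\sqrt{\frac{2\log(2/\kappa)}n}\Big)$$
cover $\rho(P)$ for all $\rho\in\mathcal R_\lambda$ at once, with probability at least $1-\kappa-2\delta$. No variance has to be estimated, and the risk measure may be chosen after the simulation.

## 4. Lower Bounds

### 4.1. The Leading Constant

We use the van Trees inequality (Gill and Levit 1995) in the following form. Suppose that a smooth family on a finite sample space has Fisher information at most $I$ on a parameter interval of length $u$. Under the squared-cosine prior on that interval, every estimator of the parameter has mean square error at least $1/(I+40/u^2)$. The prior is fixed, so the bound extends to randomized procedures by conditioning.

**Proof of Theorem 2.4(b).** Let $L$ be Bernoulli with $p=\lambda\vartheta$, where $\vartheta\in[1-u,1]$ and $u<1$. Then $\mathrm{ES}_\lambda=\vartheta$.

A weight that vanishes at $0$ or at $1$ yields no information. Any other weight yields a Bernoulli variable whose log-odds equal $\log(p/(1-p))$ plus a known constant. Its Fisher information about $\vartheta$ is at most
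$$\frac14\cdot\frac1{\vartheta^2(1-p)^2}\le\frac1{4(1-u)^2(1-\lambda)^2}.$$
Conditional informations add along an adaptive sequence of draws. Mean square error $\varepsilon^2$ therefore requires
$$n\ge4(1-u)^2(1-\lambda)^2\big(\varepsilon^{-2}-40u^{-2}\big).$$
Choose $u$ small in terms of $\eta$, and then $\varepsilon$ small. □

**Remark 4.1.** (1) The constant in Theorem 3.1 cannot be lowered by any algorithm. For $l(x)=x^+$ and $p=z/\vartheta$, we have $\mathrm{SR}=1-\vartheta$. The same proof applies, and $z$ may be taken arbitrarily small.

(2) VaR at level $\lambda$ equals $0$ for $p=\lambda$ and $1$ for $p>\lambda$. As $p\downarrow\lambda$, the law of any $n$ adaptive draws converges in total variation to their law at $p=\lambda$. The worst-case root mean square error for VaR is thus at least $1/2$ for every $n$.

### 4.2. The Cost of Extreme Levels

We construct more risk measures than there are short algorithms. Counting arguments of this type are familiar from property testing (Goldreich et al. 1998).

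**Proof of Theorem 2.4(c).** Let $K$ be the largest multiple of $4$ with $K\le1/(48\varepsilon)$. We may assume that $K$ exceeds any given absolute constant. By (b), it suffices to treat the case $\Lambda\ge K$ and to find $\rho$ with $N_\rho(\varepsilon)\ge cK\Lambda/\log K$. Put
$$B=\Big\lfloor\frac{\log(1/\lambda)}{K\log24}\Big\rfloor.$$
Then $B\ge16$ and $\log B\ge\Lambda/2$.

*The distributions.* Greedily choose words $u\in\{1,\dots,B\}^{K/2}$ that differ pairwise in at least $K/4$ places. Each choice excludes at most $2^{K/2}B^{K/4}$ words. We thus obtain at least $(B/4)^{K/4}\ge e^{K\Lambda/16}$ words. Let $\mathcal C$ consist of the doubled words $\sigma=(u,B+1-u)$ of length $K$. For distinct $\sigma,\sigma'\in\mathcal C$, at least $K/4$ indices satisfy $\sigma_j>\sigma'_j$.

Define $P_\sigma$ on the grid by
$$P_\sigma[L\ge j/K]=s_j(\sigma):=24^{-(j-1)B-\sigma_j},\qquad1\le j\le K.$$
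Every $s_j(\sigma)$ is at least $\lambda$, and every grid point has mass at least $\lambda/2$.

*The risk measures.* By (1),
$$K\cdot\mathrm{ES}_{s_j(\sigma')}(P_\sigma)=\sum_{i=1}^K\min\{s_i(\sigma)/s_j(\sigma'),\,1\}.$$
The terms with $i<j$ equal $1$, and those with $i>j$ sum to at most $1/23$. The term $i=j$ equals $1$ if $\sigma_j\le\sigma_j'$ and is at most $1/24$ otherwise. Put
$$\rho_{\sigma'}=\frac1K\sum_{j=1}^K\mathrm{ES}_{s_j(\sigma')},\qquad r_0=\frac{K+1}{2K}.$$
Then $\rho_\sigma(P_\sigma)\ge r_0$, whereas $\rho_{\sigma'}(P_\sigma)\le r_0-1/(8K)$ for $\sigma'\ne\sigma$.

For nonempty $\mathcal A\subseteq\mathcal C$, the risk measure $\rho_{\mathcal A}=\max_{\sigma'\in\mathcal A}\rho_{\sigma'}$ is coherent and belongs to $\mathcal R_\lambda$. Suppose that each $\rho_{\mathcal A}$ can be estimated to accuracy $\varepsilon$ with $n\ge1$ draws. Compare the estimate with $r_0-1/(16K)$. By Chebyshev's inequality, this decides whether $\sigma\in\mathcal A$ with error probability at most $1/9$ under each $P_\sigma$.

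*Counting algorithms.* Fix the auxiliary randomness so that the error, averaged over $\sigma\in\mathcal C$, is at most $1/9$. The test is now a tree of depth $n$ with $K+1$ branches at each node. Each leaf carries a decision. Each inner node carries a weight vector $h$, which we may take to be nonzero with largest entry $1$.

Put $\zeta=1/(20n)$ and $D=\lceil\log(2/(\zeta\lambda))/\log(1+\zeta)\rceil$. Round every entry up to the set $\{(1+\zeta)^{-i}:0\le i\le D\}$. The new weight $h'$ satisfies
$$h\le h'\le(1+\zeta)h+\zeta\lambda/2.$$
Since $E[h(L)]\ge\lambda/2$, the law of each draw changes by at most $2\zeta$ in total variation. The average error of the rounded tree is therefore at most $1/9+1/10<1/4$. Because $\log(D+1)\le C(n+\Lambda)$, the number $T$ of rounded trees satisfies
$$\log T\le C(K+1)^{n+1}(n+\Lambda).$$

Now let $\mathcal A$ be a uniformly random subset of $\mathcal C$. For a fixed tree, the error probabilities at the different $\sigma$ are independent variables in $[0,1]$ with mean $1/2$. By Hoeffding's inequality, their average is below $1/4$ with probability at most $e^{-|\mathcal C|/8}$. Every nonempty $\mathcal A$ is served by some rounded tree, so $Te^{-|\mathcal C|/8}\ge1/2$. It follows that
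$$e^{K\Lambda/16}\le|\mathcal C|\le C(K+1)^{n+1}(n+\Lambda).$$
Taking logarithms and using $K\ge32$, we obtain $n\ge cK\Lambda/\log K$. □

### 4.3. Restricted Measure Changes

**Proposition 4.2.** *Let $\lambda\le1/2$ and $\varepsilon\le1/64$. Suppose that an adaptive algorithm with $n$ draws estimates $\mathrm{ES}_\lambda$ with root mean square error at most $\varepsilon$ for every law on $[0,1]$.*

*(1) If it uses only $h=1$, then $n\ge c/(\lambda\varepsilon^2)$.*

*(2) If it uses only the weights $e^{\theta x}$, $\theta\in\mathbb R$, then $n\ge c/\sqrt\lambda$.*

*(3) If it uses only indicators of upper half-lines, then $n\ge c\log^2(1/\lambda)/\varepsilon^2$.*

**Proof.** For (1), take $u=1/2$ in §4.1. An unweighted draw has Fisher information at most $4\lambda$, so $n\ge(\varepsilon^{-2}-160)/(4\lambda)$.

For (2) and (3), consider two laws whose values of $\mathrm{ES}_\lambda$ differ by at least $8\varepsilon$. By Chebyshev's inequality, the corresponding laws of the algorithm's observations must have total variation distance at least $7/8$.

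For (2), let $P_0$ be Bernoulli with $p=\lambda/2$, and let $P_1=(1-\lambda)P_0+\lambda\delta_{1/2}$. Their Expected Shortfalls are $1/2$ and at least $5/8$. A twist of $P_1$ is a mixture of the same twist of $P_0$ and of $\delta_{1/2}$. The weight of $\delta_{1/2}$ is at most
$$\frac{\lambda e^{\theta/2}}{(1-\lambda)(1-p+pe^\theta)}\le\frac\lambda{2(1-\lambda)\sqrt{p(1-p)}}\le2\sqrt\lambda.$$
Hence $2n\sqrt\lambda\ge7/8$.

For (3), let $k=\lceil\log_2(1/\lambda)\rceil$. Take atoms $y_j=j/(2k)$ for $0\le j<k$, and $y_k=1$, with $P[L\ge y_j]=r^j$. Compare $r=\lambda^{1/k}\in[1/2,2^{-1/2}]$ with $r=(\lambda(1-16\varepsilon))^{1/k}$. The Expected Shortfalls are $1$ and at most $1-8\varepsilon$.

A conditional draw can be generated by starting at the lowest admissible atom and moving up while a coin of bias $r$ shows heads. This takes fewer than four tosses on average, and the two biases differ by at most $C\varepsilon/k$. The relative entropy of $n$ draws is thus at most $Cn\varepsilon^2/k^2$. Pinsker's inequality completes the proof. □

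## 5. Applications: Heavy Tails and Credit Portfolios

### 5.1. Heavy-Tailed Losses

Without importance sampling, Dunkel and Weber (2010, §4) observed slow convergence for a Fréchet-type loss. In the model of Definition 2.3, heavy tails cost only a constant factor, provided that a bound on the risk is known.

**Corollary 5.1.** *Let $\lambda\le1/2$. Suppose that $L\ge0$ and $\mathrm{ES}_\lambda(P)\le b$ for a known $b$. Then $N(\varepsilon/2,\lambda)+\lceil16/\varepsilon^2\rceil$ draws yield a law $\hat P$ with*
$$E\Big[\sup_{\rho\in\mathcal R_\lambda}|\rho(\hat P)-\rho(P)|^2\Big]\le\varepsilon^2b^2.$$
*The variance of $L$ may be infinite.*

**Proof.** Since $d_\lambda$ scales with the loss, we may take $b=1$. By (1), we have $S(1)\le\lambda$ and $\vartheta:=\pi(1)/\lambda\le1$. Moreover,
$$\mathrm{ES}_\alpha(L)=\mathrm{ES}_\alpha(L\wedge1)+\lambda\vartheta/\alpha\qquad(\alpha\ge\lambda).$$
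Estimate the law of $L\wedge1$ to accuracy $\varepsilon/2$.

Next, make $\lceil16/\varepsilon^2\rceil$ draws with the weight $h(x)=\lambda+(x-1)^+$. The values $(X-1)^+/h(X)$ lie in $[0,1]$ and have mean $\vartheta/(1+\vartheta)\le1/2$. Project their average onto $[0,1/2]$ and apply the map $y\mapsto y/(1-y)$, which is $4$-Lipschitz there. The result $\hat\vartheta$ has root mean square error at most $\varepsilon/2$.

Finally, add $\hat\vartheta$ to the upper $\lambda$-fraction of the quantiles of the first estimate. This raises its $\mathrm{ES}_\alpha$ by $\lambda\hat\vartheta/\alpha$ for all $\alpha\ge\lambda$, and (3) gives the claim. □

### 5.2. The Normal Copula Model

Let $L=\sum_{i=1}^mv_iD_i$ be a credit loss with exposures $v_i>0$, default probabilities $p_i>0$, and maximum $L_+=\sum_iv_i$. In the Normal Copula Model with nonnegative loadings, each default indicator $D_i$ is an increasing function of independent normal variables. Here the restriction to $\mathcal R_\lambda$ can be removed.

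**Corollary 5.2.** *Let $\eta>0$ and $\varepsilon\le\varepsilon_\eta$. In this model,*
$$\frac{4+\eta}{\varepsilon^2}+\frac{C_\eta\log\big(2+\sum_i\log(1/p_i)\big)}{\varepsilon\log(1/\varepsilon)}$$
*draws in the sense of Definition 2.3 estimate all law-invariant convex risk measures of $L$ simultaneously, with root mean square error at most $\varepsilon L_+$. The bound does not depend on the loadings or on the number of factors.*

**Proof.** Increasing functions of independent variables are associated (Esary et al. 1967), so $P[L=L_+]\ge\prod_ip_i$. Let $\lambda=\min\{1/2,\prod_ip_i\}$. In the notation of Remark 2.2, we then have $P^\lambda=P$.

Apply Theorem 2.4(a) to $L/L_+$, rescale, and return $\hat P^\lambda$. At every level $\alpha\in(0,1]$, its Expected Shortfall is within $d_\lambda(\hat P,P)$ of that of $P$. Now use (2). □

## 6. Concluding Remarks

For bounded losses and unrestricted reweighting, we have determined the minimax number of draws for estimating all risk measures in $\mathcal R_\lambda$. The order is exact for every $\lambda\le1/2$, and the leading constant is exact unless $\lambda$ is doubly exponentially small. In that range, simultaneous estimation is asymptotically no more expensive than estimating one Expected Shortfall. The root-finding structure of Shortfall Risk removes even the doubly logarithmic term, whereas some coherent risk measures cannot avoid it.

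These results concern the information carried by reweighted scenarios. They do not show that such scenarios can be generated quickly, in the Normal Copula Model or elsewhere. Exact sampling is not essential: a total variation error $\kappa$ in each of $n$ draws adds at most $n\kappa$ to the mean square error on $[0,1]$. What remains specific to a model is the construction of a fast sampler for the weights of §3. The exact constants for extreme levels and for unbounded losses are also left open.
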